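# Limits of Pooling in Multiple Response Regression with Known Labels: Conditional Graphs from Many Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint models for multiple response regression pool several labelled groups to learn the conditional graph of the responses. We ask how much pooling can achieve when each group has n observations, its own error covariance, and its own set of at most s active predictors out of p ≥ n. The design is fixed and shared, the parameters are bounded, and only the number of groups G grows. For every design of rank n and every s ≥ 2, the minimax error for an off-diagonal entry of the average inverse covariance matrix is at least of order $(\log\log G/\log G)^2$. Detecting an edge of strength δ and constant sign requires at least order $\delta^{-2s}$ groups, compared with $\delta^{-2}$ when the active predictors are known. When n is large relative to s and the number of responses, we find the exact order for two families of designs. It is $\delta^{-(4s+2)}$ for square orthogonal designs. With high probability it is $\delta^{-(2qs+2)}$ for Gaussian designs with $Cn^{2q-2}\le p\le cn^{2q}$ and q even. The lower bounds come from spherical designs among the predictors, and polynomial tests attain them.

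**Keywords:** Covariance estimation; Gaussian graphical model; Incidental parameters; Minimax lower bound; Multiple response; Sparsity; Spherical design

## 1 Introduction

In a Gaussian regression with several responses, the zeros of the inverse error covariance matrix describe a graph among the responses given the predictors. When the samples fall into known groups, such as disease subtypes, one hopes that an edge too weak to see in any one group will become visible when the groups are combined.

Lee, Du, Sun, Hayes and Liu [1] developed penalized methods for this purpose, extending the joint graphical model of Guo et al. [2]. Both their regression matrices and their inverse covariance matrices may contain entries unique to a group. Their theory concerns $\sqrt n$-consistency and sparsity, with the dimensions and the number of groups G fixed, so it does not measure the gain from pooling. They also observed that their joint likelihood can degenerate when the groups have fewer observations than predictors. For that case they recommended fitting the regressions first and then pooling the residual covariance matrices.

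For a single group, Yin and Li [3] and Cai et al. [4] obtained high-dimensional rates for covariate-adjusted graphs. Chen et al. [5] showed that an entry can be estimated efficiently at the rate $n^{-1/2}$ under sufficient sparsity. For many groups without predictors, Ren et al. [6] constructed optimal tests of an edge, including a test for edges of known sign. All these results let the group size grow. With a fixed group size, the regression coefficients become incidental parameters in the sense of Neyman and Scott [7]. The classical remedy is to project them out, which leaves no data once the design has rank n. To our knowledge, the attainable rates in this case were not known.

In this paper, we show that the improvement from n to nG that one expects from pooling is impossible for designs of rank n, once each group may have two active predictors of its own. This holds for every method, under a fixed design and bounded parameters. Estimation then improves at most polylogarithmically in G. Detection of an edge of constant sign can still improve polynomially. We determine its exponent for square orthogonal designs and for Gaussian designs in an infinite sequence of ranges of p, provided n is large enough. In the other ranges our bounds do not match.

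Our lower bounds use moment matching, as in Lepski et al. [8] and Cai and Low [9]. Fractional exponents arise in a related way for finite Gaussian mixtures [10], and the cost of a sparse mean for variance estimation in one sample was studied in [11]. Here the means range over a union of subspaces and the covariance changes with the group. The new ingredients are a first-order criterion for matching moments in this setting and a construction of tests that attain the resulting exponent.

Section 2 sets up the problem and Section 3 states the results. Section 4 describes the test, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

Consider G independent groups with m ≥ 2 responses,

$$\mathbf Y^{(g)}=\mathbf X\mathbf B^{(g)}+\mathbf e^{(g)},\qquad g=1,\ldots,G. \tag{1}$$

The design $\mathbf X=[x_1,\ldots,x_p]$ is a known $n\times p$ matrix. The rows of $\mathbf e^{(g)}$ are independent $N(0,\Sigma^{(g)})$, and $\mathbf C^{(g)}=(\Sigma^{(g)})^{-1}=(c^{(g)}_{kl})$. This is the model of [1] with a shared design. Corollary 1 also treats different designs.

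Each $(\mathbf B^{(g)},\Sigma^{(g)})$ belongs to the set Θ of pairs such that

- $\mathbf B=(\beta_{jk})$ has at most s nonzero rows and all $|\beta_{jk}|\le 1$;
- Σ has all its eigenvalues in $[1/2,2]$.

The nonzero rows may differ between groups. We fix n, p, m and s ≥ 1, and let $G\to\infty$. Constants may depend on $\mathbf X$, m and s unless stated otherwise.

### 2.1 Estimation and Detection of an Edge

The estimation target is $\bar c_{12}=G^{-1}\sum_g c^{(g)}_{12}$. For detection, let $\rho=-c_{12}/\sqrt{c_{11}c_{22}}$ be the partial correlation, and consider

$$H_0:\ \rho^{(g)}=0\text{ for all }g,$$

$$H_1(\delta):\ \rho^{(g)}\ge0\text{ for all }g,\text{ and }\rho^{(g)}\ge\delta\text{ for at least half of the groups}.$$

The *critical strength* $\delta_G$ is the infimum of those δ for which some test has worst-case type I and type II errors summing to at most 1/4. Any method of graph selection gives a test, so lower bounds on $\delta_G$ apply to the estimators in [1] with any tuning.

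The benchmark is the case $\nu=n-\operatorname{rank}(\mathbf X)\ge m+4$. The least squares residuals then give a Wishart matrix $W^{(g)}$, and $(\nu-m-1)(W^{(g)})^{-1}$ is unbiased for $\mathbf C^{(g)}$ with bounded variance. Averaging gives the rate $G^{-1/2}$ in both problems. The same holds for any p if $n\ge s+m+4$ and the active predictors of each group are known.

### 2.2 Balanced Designs

Write $\bar x_j=x_j/\|x_j\|$ for a nonzero column. We call $\mathbf X$ *q-balanced* if there are probability weights $w_j$ on its nonzero columns and constants $\alpha_d>0$ such that

$$\sum_j w_j(\bar x_j^Ty)^{2d}=\alpha_d\|y\|^{2d}\qquad\text{for all }y\in\mathbb R^n,\quad d=1,\ldots,q-1. \tag{2}$$

This says that the points $\pm\bar x_j$ carry a weighted version of a spherical design [12] of strength $2q-1$. The effect of a randomly chosen predictor then looks isotropic in its low-order moments, as the noise does.

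We call $\mathbf X$ *square orthogonal* if $p=n$ and $\mathbf X^T\mathbf X=nI$. Such a design is 2-balanced. We call it *Gaussian* if its entries were drawn independently from $N(0,1)$ and then held fixed.

## 3 Asymptotic Properties

We begin with estimation.

**Theorem 1.** *Suppose that $\operatorname{rank}(\mathbf X)=n$ and $s\ge2$. There is $c>0$ such that, for all large G,*

$$\inf_{\hat c}\ \sup_{\Theta^G}\ E|\hat c-\bar c_{12}|\ \ge\ c\left(\frac{\log\log G}{\log G}\right)^2 .$$

Thus no initial estimator, penalty or bias correction gives a polynomial rate in G. Deciding whether the edge is present can be easier, but each additional active predictor raises the exponent in the lower bound.

**Theorem 2.** *In each case below there is $c>0$ such that the bound holds for all large G.*

1. *(Rank n) If $\operatorname{rank}(\mathbf X)=n$, then $\delta_G\ge cG^{-1/(2s)}$.*
2. *(Balanced designs) If $\mathbf X$ is q-balanced for an even $q\ge2$, then $\delta_G\ge cG^{-1/(2qs+2)}$.*

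*Both bounds remain valid if the alternative requires $\rho^{(g)}\ge\delta$ in every group.*

The next theorem shows that arbitrarily weak edges can nevertheless be detected at a fixed group size.

**Theorem 3.**

1. *(Orthogonal designs) If $\mathbf X$ is square orthogonal and $n\ge3s+(2s+1)(m-1)$, then $\delta_G=O(G^{-1/(4s+2)})$.*
2. *(Gaussian designs) For each integer $q\ge1$ there is $c_0=c_0(m,s,q)>0$ such that, if $\mathbf X$ is Gaussian and $p\le c_0n^{2q}$, then almost surely $\delta_G=O(G^{-1/(2qs+2)})$.*

A Gaussian design with enough columns is balanced with high probability. Theorems 2 and 3 therefore give exact rates.

**Corollary 1.**

1. *Under the conditions of Theorem 3(1), $\delta_G\asymp G^{-1/(4s+2)}$.*
2. *Let $q\ge2$ be even. There are $C_1,c_1>0$, depending only on q, such that a Gaussian design with $C_1n^{2q-2}\le p\le c_0n^{2q}$ satisfies*
$$\delta_G\asymp G^{-1/(2qs+2)}$$
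*with probability at least $1-e^{-c_1p}$.*
3. *For q and p as in part 2, suppose instead that the groups have independent Gaussian designs $\mathbf X^{(g)}$, and define $\delta_G$ conditionally on them. Then the same rate holds almost surely.*

## 4 Computational Algorithm

In this section, we construct the test for Theorem 3(2). It enumerates subsets of predictors, and its purpose is to attain the rate.

Let $R=(1,3,\ldots,m)$, $R'=(2,3,\ldots,m)$ and $D=\det\Sigma_{R,R'}$. By the cofactor formula, $D=\rho\,\det(\Sigma)\sqrt{c_{11}c_{22}}$. Hence D and ρ have the same sign and comparable size on Θ. We seek a statistic whose mean is zero when $D=0$ and at least $D^{qs+1}/2$ when $D>0$, whatever $\mathbf B$ is.

Put $N=2qs+(qs+1)(m-1)$ and $n_0=\lfloor n/N\rfloor-s$. Write $y\odot y'=(yy'^T+y'y^T)/2$, and let $e_k$ be a coordinate vector. Steps 1–3 are carried out for each $J\subset\{1,\ldots,p\}$ with $|J|\le s$, using

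$$k_J=q(s-|J|)+1 .$$

**Algorithm for the Polynomial Test**

**Step 1 (Splitting).** From one group, take disjoint blocks of $n_0+s$ observations. Assign 2q *linear* blocks to each $i\in J$, and form $k_J$ batches of $m-1$ *quadratic* blocks. This uses at most N blocks. Multiply each block by a matrix with $n_0$ orthonormal rows that annihilates the columns in $J\setminus\{i\}$ for a linear block of i, or those in J for a quadratic block. Choose this matrix as a function of the annihilated columns in that block only. Denote the transformed responses in block a by $Y_a$ and the transformed columns by $x_{aj}$.

**Step 2 (Features).** For each $i\in J$, and for each batch $a_1,\ldots,a_{m-1}$, form respectively

$$\sum_{k=1}^m\ \bigotimes_{a\text{ assigned to }i}Y_ae_k
\qquad\text{and}\qquad
\sum_{\sigma}\operatorname{sgn}(\sigma)\bigotimes_{l=1}^{m-1}\big(Y_{a_l}e_{R_l}\odot Y_{a_l}e_{R'_{\sigma(l)}}\big),$$

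where σ ranges over permutations of $\{1,\ldots,m-1\}$. Let $\Phi_J$ be the tensor product of all these factors. It lies in a space $\mathcal H$ with one factor $\mathbb R^{n_0}$ for each linear block and one factor $\operatorname{Sym}^2\mathbb R^{n_0}$ for each quadratic block.

**Step 3 (Filtering).** A linear block has one *slot* and a quadratic block has two. Let $\mathcal Z\subset\mathcal H$ be spanned by the product tensors in which, for some $j\notin J$, some 2q slots hold the corresponding vectors $x_{aj}$. The other slots are arbitrary. Let $v_J$ be the product tensor with $x_{ai}$ in each linear block of i and $I_{n_0}$ in each quadratic block. Solve for a linear functional $T_J$ with

$$T_J(\mathcal Z)=0,\qquad T_J(v_J)=1, \tag{3}$$

and set $F_J=T_J(\Phi_J)$.

**Step 4 (Pooling).** For a large constant Λ, set $F=\sum_J\Lambda^{|J|^2}F_J$. Reject $H_0$ if $\sum_gF(\mathbf Y^{(g)})$ exceeds a large constant times $\sqrt G$.

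Step 3 does not remove the predictors outside J. It only limits the degree to which each of them can enter the mean of $F_J$. The weights in Step 4 make the remaining bias harmless.

## 5 Examples

Table 1 expresses the results as the number of groups needed to detect an edge of strength δ, as $\delta\to0$.

**Table 1.** Order of the required number of groups, for n large relative to m, s and q. The Gaussian rows hold with high probability.

| Design | Number of groups |
|---|---|
| Rank at most $n-m-4$ | $\delta^{-2}$ |
| Gaussian, $n\le p\le c_0n^2$ | between $\delta^{-2s}$ and $\delta^{-(2s+2)}$ |
| Square orthogonal | $\delta^{-(4s+2)}$ |
| Gaussian, $C_1n^2\le p\le c_0n^4$ | $\delta^{-(4s+2)}$ |
| Gaussian, $C_1n^6\le p\le c_0n^8$ | $\delta^{-(8s+2)}$ |

Orthogonality is a disadvantage here. At $p=n$, an orthogonal design needs polynomially more groups than almost every other design.

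The case $m=2$, $s=1$ shows why. If $I_n$ is not in the span of the matrices $x_jx_j^T$, there is a symmetric A with $\operatorname{tr}A=1$ and $x_j^TAx_j=0$ for all j. Then $E(\mathbf Y^TA\mathbf Y)=\Sigma$, and order $\delta^{-2}$ groups suffice. For a square orthogonal design no such A exists, and the requirement rises to $\delta^{-6}$. Halving the detectable strength then takes 64 times as many groups instead of four times as many, at the level of these rates.

When $\mathbf X=\sqrt nI$, model (1) describes groups that each contain at most s observations with a bounded mean shift. Corollary 1 thus also gives the exact rate for detecting a partial correlation across small strata with such outliers.

## 6 Discussion

In the regime where [1] recommends plug-in estimation, unique structure in the regression matrices limits what pooling can reveal about the graph. The limitation applies to every procedure, and its size depends on the geometry of the design.

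The fixed design matters. Suppose that the predictor rows $\mathbf x_i\sim N(0,I_p)$ are redrawn in each group, independently of the parameters, and that error probabilities are averaged over them. Then $\mathbf y_1\mathbf y_1^T-(\mathbf x_1^T\mathbf x_2)\mathbf y_1\mathbf y_2^T$ is unbiased for Σ. This gives an unbiased estimator of D, and a test with rate $G^{-1/2}$, when $n\ge2(m-1)$. Corollary 1(3) concerns guarantees conditional on the designs, for which the least favorable coefficients may depend on those designs.

Several questions remain. We have no upper bound matching Theorem 1. For Gaussian designs with p between $n^{2q-2}$ and $n^{2q}$ and q odd, our exponents do not match in general. Our upper bounds use the constant sign of the edge. Finally, we have not tracked how the constants depend on n and p, so the results do not cover growing group sizes.

## A Proof

Throughout, K is a constant that may change between lines. In the lower bounds, responses $3,\ldots,m$ are taken to be independent standard normal noise, so we may assume $m=2$.

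### A.1 Proof of Theorem 1

Let $\varphi_{\mathbf B,r}$ be the density of one group when Σ has unit diagonal and off-diagonal entry $r\in[0,1/2]$. Since $\mathbf X$ has rank n, there is a matrix A with $\mathbf XA\mathbf X^T=I_n$. The derivative of a Gaussian density in an off-diagonal covariance equals its mixed derivative in the two corresponding means. Summing over the n rows gives

$$\partial_r\varphi_{\mathbf B,r}=\sum_{j,l}A_{jl}\,\partial_{\beta_{j1}}\partial_{\beta_{l2}}\varphi_{\mathbf B,r}. \tag{4}$$

Fix an integer $L\ge2$. Bernstein's inequality states that $|P'(0)|\le L\sup_{[-1,1]}|P|$ for polynomials of degree at most L. By the Hahn–Banach and Riesz theorems, there is a signed measure η on $[-1,1]$ with $\|\eta\|\le L$ and $\int P\,d\eta=P'(0)$ for all such P.

For each $(j,l)$, give $(\beta_{j1},\beta_{l2})$ the measure $\eta\otimes\eta$ and set all other entries to zero. Let ζ be the sum of these measures with weights $A_{jl}$. Then ζ is supported on matrices with at most two nonzero rows, has total mass zero, and satisfies $\|\zeta\|\le KL^2$. On polynomials in $\mathbf B$ of degree at most L, it agrees with the operator on the right of (4), evaluated at $\mathbf B=0$.

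In the Hermite expansion of $\varphi_{\mathbf B,r}/\varphi_{0,r}$, the term of degree d in $\mathbf B$ has $L^2(\varphi_{0,r})$ norm

$$\|\mathbf X\mathbf B\Sigma^{-1/2}\|_F^d/\sqrt{d!}\le K^d/\sqrt{d!}.$$

Only the terms with $d>L$ contribute to the following difference, so uniformly in r,

$$\Big\|\partial_r\varphi_{0,r}-\int\varphi_{\mathbf B,r}\,d\zeta(\mathbf B)\Big\|_1\le\frac{K^L}{\sqrt{L!}}. \tag{5}$$

Define a signed measure σ on pairs $(\mathbf B,r)$ as the unit mass at $(0,1/2)$, minus the unit mass at $(0,0)$, minus $\zeta\otimes\mathrm{Leb}_{[0,1/2]}$. Its total mass is zero, and its positive and negative parts have a common mass $M\in[1,KL^2]$. Integrating (5) over r gives $\|\int\varphi\,d\sigma\|_1\le K^L/\sqrt{L!}$. Since $c_{12}=-r/(1-r^2)$ and ζ has mass zero, $\int c_{12}\,d\sigma=-2/3$.

Draw the parameters of the groups independently from $\sigma_+/M$, or independently from $\sigma_-/M$. The two laws of the data have total variation distance at most $GK^L/\sqrt{L!}$. This tends to zero for $L=\lceil3\log G/\log\log G\rceil$. The two prior means of $\bar c_{12}$ differ by $2/(3M)$, and its standard deviation under either prior is at most $G^{-1/2}$. The two-point inequality therefore bounds the minimax risk below by

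$$\frac{1-o(1)}{3M}-G^{-1/2}\ge\frac{c}{L^2}.$$

This proves the theorem. ∎

### A.2 Proof of Theorem 2

Put $\kappa=2s$ in part 1 and $\kappa=2qs+2$ in part 2. Write $H^2(f_0,f_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$. We prove the following statement about one group.

> **(L)** For some K and every $0<\delta\le1/K$, there are priors on $\Theta\cap\{\rho=0\}$ and on $\Theta\cap\{\rho\ge\delta\}$ whose mixture densities satisfy $H^2\le K\delta^\kappa$.

Using these priors independently in all groups gives total variation distance at most $(GK\delta^\kappa)^{1/2}$. When this is at most 1/2, the two errors of any test sum to at least 1/2. Thus (L) implies the theorem.

In part 1, let w be uniform on the nonzero columns. In part 2, take w from (2). Discard the columns of weight zero. Let Ω consist of all $\omega=(\theta,\gamma_1,\gamma_2)$ with

$$\theta=\sum_{i=1}^s\bar x_{j_i}\xi_i^T,\qquad \xi_i\in\mathbb R^2,\qquad\gamma_1,\gamma_2\in\mathbb R,$$

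where the indices $j_i$ may repeat. Let $\pi_0$ be the law of ω when the $j_i$ have law w and all coordinates of the $\xi_i$ and γ are uniform on $[-1,1]$, all independently. A polynomial in ω that vanishes $\pi_0$-almost everywhere vanishes on Ω.

For $t=[t_1,t_2]\in\mathbb R^{n\times2}$, put $u=\|t_1\|^2$, $v=\|t_2\|^2$, $z=t_1^Tt_2$, and

$$\mathcal E(t;\omega,r)=\exp\{\operatorname{tr}(t^T\theta)+\gamma_1u/2+\gamma_2v/2+rz\}.$$

Let $\mathcal F$ be the space of functions $f=\ell(\mathcal E)$ on $\Omega\times\mathbb R$, where ℓ is any linear functional of the Taylor coefficients in t of degree less than κ. This is a finite-dimensional space of polynomial functions that contains the constants. It is closed under $\partial_r$, because $\partial_r\ell(\mathcal E)=\ell(z\mathcal E)$.

#### A.2.1 A First-Order Identity

We claim that

$$f\in\mathcal F,\quad f(\cdot,0)=0\text{ on }\Omega\quad\Longrightarrow\quad\int\partial_rf(\omega,0)\,d\pi_0=0. \tag{6}$$

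Let $\mathcal L$ be the span of the polynomials $u^av^b(\bar x_j^Tt_1)^c(\bar x_j^Tt_2)^d$, over all j and all nonnegative integer exponents. It contains 1 and is closed under multiplication by u and v. Let $\mathcal L^i$ be the span of products of i elements of $\mathcal L$.

Suppose that $f=\ell(\mathcal E)$ vanishes at $r=0$. Differentiating in the $\xi_i$ and γ at zero shows that ℓ annihilates $\mathcal L^s$. By independence and symmetry,

$$\int\mathcal E(t;\omega,0)\,d\pi_0=\psi(u,v)\Big(\sum_{d\ge0}M_d\Big)^s,\qquad M_d=\frac1{(2d)!}\sum_jw_j\,E(\bar x_j^Tt\xi)^{2d}\in\mathcal L,$$

where ψ is a power series and $M_0=1$. The integral in (6) is ℓ applied to z times this series. It therefore suffices to show that

$$zM_{d_1}\cdots M_{d_s}\in\mathcal L^s\qquad\text{whenever }2+2\textstyle\sum_id_i<\kappa. \tag{7}$$

*Part 1.* Here $\sum_id_i\le s-2$. For $s=1$ there is nothing to prove. Otherwise at least two of the $d_i$ are zero. With A as in (4), we have $z=\sum_{j,l}A_{jl}(x_j^Tt_1)(x_l^Tt_2)\in\mathcal L^2$, which gives (7).

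*Part 2.* Here $\sum_id_i<qs$, so some $d_i\le q-1$. It is enough to prove that $zM_d\in\mathcal L$ for $d\le q-1$. For such d, with $\alpha_0=1$, (2) gives

$$\sum_jw_j(\bar x_j^Tt\xi)^{2d}=\alpha_d(\xi_1^2u+2\xi_1\xi_2z+\xi_2^2v)^d. \tag{8}$$

The coefficient of $\xi_1^d\xi_2^d$ on the left belongs to $\mathcal L$. On the right it is $\alpha_d(2z)^d$ plus multiples of $(uv)^iz^{d-2i}$ with $i\ge1$. By induction, $z^d\in\mathcal L$ for all $d\le q-1$.

Now average (8) over ξ. The odd powers of z disappear. Since q is even, $M_d$ is a polynomial in $u,v,z$ of degree at most $q-2$ in z. Hence $zM_d\in\mathcal L$, and (6) follows.

#### A.2.2 Exact Moment Matching

Let $\mathcal F_h$ consist of the functions in $\mathcal F$ that are divisible by $r^h$. Choose a basis $(f_i)$ of $\mathcal F$ by lifting bases of the quotients $\mathcal F_h/\mathcal F_{h+1}$. Then

$$f_i(\omega,r)=r^{h_i}g_i(\omega)+O(r^{h_i+1}),$$

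and the $g_i$ with the same $h_i$ are linearly independent on Ω. If $h_i\ge1$, applying (6) to $\partial_r^{h_i-1}f_i$ gives $\int g_i\,d\pi_0=0$.

Let $\mu=\pi_0\otimes\mathrm{Unif}[1,2]$ and $f_i^\varepsilon(\omega,r)=\varepsilon^{-h_i}f_i(\omega,\varepsilon r)$. As $\varepsilon\to0$, these functions converge uniformly on the support of μ to $f_i^0=r^{h_i}g_i$. The limits are linearly independent in $L^2(\mu)$. Consider the linear equations in λ,

$$\int f_i^\varepsilon\Big(1+\sum_j\lambda_jf_j^0\Big)d\mu=\int f_i^0\,d\mu\qquad\text{for all }i. \tag{9}$$

Their matrix tends to the invertible Gram matrix of the $f_i^0$, and $\int(f_i^0-f_i^\varepsilon)\,d\mu\to0$. So (9) is solvable for small ε, with $\lambda\to0$.

Fix $\varepsilon>0$ for which $1+\sum_j\lambda_jf_j^0$ is positive on the support of μ. Let $\pi_1$ be the image of $(1+\sum_j\lambda_jf_j^0)\mu$ under $(\omega,r)\mapsto(\omega,\varepsilon r)$. By (9), $\int f_i\,d\pi_1$ equals $\int g_i\,d\pi_0$ when $h_i=0$, and equals zero otherwise. Therefore

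$$\int f\,d\pi_1=\int f(\omega,0)\,d\pi_0\qquad\text{for all }f\in\mathcal F. \tag{10}$$

Taking $f=1$ shows that $\pi_1$ is a probability measure. It has compact support, on which $\varepsilon\le r\le2\varepsilon$. From now on, we regard $\pi_0$ as a law of $(\omega,r)$ with $r=0$.

#### A.2.3 Rescaling

Given $(\omega,r)$, let $\mathbf Y$ have mean τθ and row covariance

$$I_2+\tau^2\begin{pmatrix}\gamma_1&r\\ r&\gamma_2\end{pmatrix}.$$

For small τ, these parameters come from Θ. We have $\rho=0$ under $\pi_0$ and $\rho\ge\varepsilon\tau^2/2$ under $\pi_1$. Denote the two mixture densities by $p_0^\tau$ and $p_1^\tau$.

Each τ-derivative of a component density is that density times a polynomial in y with bounded coefficients. Hence, for $|\tau|$ small and $i=0,1$,

$$|\partial_\tau^dp_i^\tau(y)|\le Ke^{-0.4\|y\|_F^2}\quad(d\le\kappa),\qquad p_i^\tau(y)\ge K^{-1}e^{-0.6\|y\|_F^2}.$$

The moment generating function of $p_i^\tau$ is $e^{\|t\|_F^2/2}\int\mathcal E(\tau t;\omega,r)\,d\pi_i$. By (10) and uniqueness of Laplace transforms, the τ-derivatives of $p_0^\tau$ and $p_1^\tau$ at zero agree in every order less than κ. Taylor's theorem gives

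$$H^2(p_0^\tau,p_1^\tau)\le\int\frac{(p_0^\tau-p_1^\tau)^2}{p_0^\tau}\le K\tau^{2\kappa}\int e^{-0.2\|y\|_F^2}\,dy .$$

Taking $\tau^2=2\delta/\varepsilon$ proves (L). ∎

### A.3 Proof of Theorem 3

Take $q=2$ in part 1. We prove the following statement about one group.

> **(U)** There is a polynomial $F(\mathbf Y)$, whose degree, coefficients and variance on Θ are bounded by some K, such that on Θ we have $EF=0$ when $\rho=0$ and $EF\ge\rho^{qs+1}$ when $\rho>0$.

Given (U), reject when $\sum_gF(\mathbf Y^{(g)})>4\sqrt{KG}$. By Chebyshev's inequality, both errors are at most 1/16 once $(G/2)\delta^{qs+1}\ge8\sqrt{KG}$. Thus (U) implies the theorem.

Put $b_i=(\sum_k\beta_{ik}^{2q})^{1/(2q)}$. For every J with $|J|\le s$, we shall construct a polynomial $F_J$ satisfying, on Θ,

$$\Big|EF_J-D^{k_J}\prod_{i\in J}b_i^{2q}\Big|\le K\sum_{(h,a)}|D|^h\prod_{i=1}^pb_i^{a_i}. \tag{11}$$

With $|a|=\sum_ia_i$, the sum runs over the integer pairs satisfying

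$$0\le h\le k_J,\qquad a\in\{0,\ldots,2q\}^p\setminus\{0,2q\}^p,\qquad|a|+2h\ge2qs+2. \tag{12}$$

#### A.3.1 From (11) to (U)

Let S be the set of nonzero rows of $\mathbf B$. A nonzero term on the right of (11) has a supported on S. Then $|a|\le2qs$, and so $h\ge1$. Since also $k_J\ge1$, we have $EF_J=0$ whenever $D=0$.

Suppose that $D>0$, and put $y_i=b_i/\sqrt D$. The main term in (11) is $D^{qs+1}\prod_{i\in J}y_i^{2q}$. Since D is bounded, each error term is at most $KD^{qs+1}\prod_iy_i^{a_i}$. Moreover, (12) implies $|a|\ge2q|J|$. For $\Lambda>1$, define

$$W=\sum_{J'\subset S}\Lambda^{|J'|^2}\prod_{i\in J'}y_i^{2q}\ \ge1 .$$

For a given nonzero error term, form a random set $J'$ by including each $i\in S$ independently with probability $a_i/(2q)$. Then $E|J'|\ge|J|$. Some $a_i$ lies strictly between 0 and 2q, so $\operatorname{Var}|J'|\ge1/(4q)$. The logarithm of W is at least the logarithm of each summand. Averaging over $J'$ gives

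$$W\ \ge\ \Lambda^{E|J'|^2}\prod_iy_i^{a_i}\ \ge\ \Lambda^{1/(4q)}\,\Lambda^{|J|^2}\prod_iy_i^{a_i}.$$

The number of triples $(J,h,a)$ is finite and does not depend on Λ. Hence $F=\sum_J\Lambda^{|J|^2}F_J$ satisfies

$$EF\ge D^{qs+1}W\big(1-K\Lambda^{-1/(4q)}\big)\ge D^{qs+1}/2$$

for a sufficiently large constant Λ. Its variance is bounded because Θ is compact. Since D and ρ are comparable, a constant multiple of F satisfies (U).

#### A.3.2 Orthogonal Designs

The rows $z_j$ of $\mathbf X^T\mathbf Y/\sqrt n$ are independent normal vectors with covariance Σ and means $(\sqrt n\beta_{jk})_k$. Assign two further rows $i',i''$ to each $i\in J$, and choose $k_J$ batches of $m-1$ further rows. The assumption on n allows all these rows to be distinct and outside J.

For $i\in J$, set

$$U_i=n^{-2}\sum_{k=1}^m\big\{z_{ik}^4-3z_{ik}^2(z_{i'k}^2+z_{i''k}^2)+3z_{i'k}^2z_{i''k}^2\big\}.$$

Each summand is a harmonic polynomial in three independent normal variables of equal variance. Its expectation is therefore its value at the means, and

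$$EU_i=b_i^4+O(b_i^2b_{i'}^2+b_i^2b_{i''}^2+b_{i'}^2b_{i''}^2).$$

For a batch $j_1,\ldots,j_{m-1}$, take the determinant of the matrix with $(l,l')$ entry $z_{j_l,R_l}\,z_{j_l,R'_{l'}}$. Its rows are independent, so its expectation is

$$\det\big(\Sigma_{R_lR'_{l'}}+n\beta_{j_l,R_l}\beta_{j_l,R'_{l'}}\big)=D+O\Big(\sum_{\emptyset\ne Q\subset\{1,\ldots,m-1\}}\ \prod_{l\in Q}b_{j_l}^2\Big).$$

Let $F_J$ be the product of the $U_i$ and the $k_J$ determinants. These factors are independent. Every error term in the product of their expectations has all exponents at most 4 and some exponent equal to 2. If it contains $D^h$, then $|a|\ge4|J|+2(k_J-h)=4s+2-2h$. This proves (11) for $q=2$.

#### A.3.3 Gaussian Designs

We first show that (3) is solvable almost surely. Choose $c_0$ so small that $1\le p\le c_0n^{2q}$ forces both $n_0\ge n/(2N)$ and $p<(n_0/(4N))^{2q}$. Condition on the columns annihilated in Step 1. The remaining $x_{aj}$ are independent standard normal vectors.

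Prescribing slots reduces the dimension of a factor of $\mathcal H$ as follows:

- the slot of a linear block, by the factor $1/n_0$;
- one slot of a quadratic block, by the factor $2/(n_0+1)$;
- both slots of a quadratic block, by the factor $2/\{n_0(n_0+1)\}$.

There are at most 2N slots, so

$$\frac{\dim\mathcal Z}{\dim\mathcal H}\le p\,(2N)^{2q}(2/n_0)^{2q}<1 .$$

Thus some nonzero functional annihilates $\mathcal Z$. On product tensors it is a nonzero multilinear form, so Lebesgue-almost every product tensor lies outside $\mathcal Z$.

For each quadratic block, take an independent Gaussian $n_0\times n_0$ matrix $\Gamma_a$. The matrix $S_a=\Gamma_a^{-1}\Gamma_a^{-T}$ has a density on the symmetric matrices. The space $\mathcal Z$ depends only on the transformed columns outside J. Hence the tensor with factors $x_{ai}$ in the linear blocks and $S_a$ in the quadratic blocks is almost surely outside $\mathcal Z$.

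Apply the invertible map $S\mapsto\Gamma_aS\Gamma_a^T$ in each quadratic factor. It sends this tensor to $v_J$. It sends $\mathcal Z$ to the corresponding space for the design whose columns in the quadratic blocks are $\Gamma_ax_{aj}$. Given the $\Gamma_a$, that design has a law equivalent to the original one. Therefore $v_J\notin\mathcal Z$ almost surely for the original design as well. This holds for all the finitely many J simultaneously, so (3) is solvable.

It remains to compute $EF_J=T_J(E\Phi_J)$ for such a design. The blocks are independent, and

$$E(Y_ae_k)=\sum_j\beta_{jk}x_{aj},\qquad
E(Y_ae_k\odot Y_ae_l)=\Sigma_{kl}I_{n_0}+\sum_{j,j'}\beta_{jk}\beta_{j'l}\,x_{aj}\odot x_{aj'}.$$

Each batch thus contributes either $D\,I_{n_0}^{\otimes(m-1)}$, or a term that fills at least two slots with columns and has a bounded coefficient depending on Σ.

Expand $E\Phi_J$. In a given term, let h count the batches that contribute D, and let $a_j$ count the slots filled by column j. The term has degree $a_j$ in row j of $\mathbf B$, and

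$$|a|\ge2q|J|+2(k_J-h)=2qs+2-2h .$$

A column $i\in J$ survives Step 1 only in its own linear blocks, so $a_i\le2q$. If $a_j\ge2q$ for some $j\notin J$, the tensor belongs to $\mathcal Z$ and $T_J$ removes it. The terms that use no column outside J sum to $D^{k_J}\prod_{i\in J}b_i^{2q}\,v_J$, which gives the main term of (11). Every other surviving term has some $a_j\in\{1,\ldots,2q-1\}$, and therefore satisfies (12). This proves (11). ∎

### A.4 Proof of Corollary 1

Part 1 follows from Theorems 2(2) and 3(1), because a square orthogonal design is 2-balanced.

For part 2, it remains to show that $\mathbf X$ is q-balanced with the stated probability. We follow the idea of [13] and use two standard facts.

- A polynomial P of degree at most d in a standard normal vector satisfies $\|P\|_4\le3^{d/2}\|P\|_2$ [14].
- Take a class of half-spaces in a finite-dimensional feature space, with VC dimension at most V, and $p\ge\max(V,8/\epsilon)$ independent points from one distribution. The probability that some set of the class has probability at least ε and contains none of the points is at most $2(2ep/V)^V2^{-\epsilon p/2}$ [15].

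Put $d=2q-2$, and consider homogeneous polynomials of degree d. If the spherical average is a convex combination of the evaluations at the $\bar x_j$, applying it to $(x^Ty)^{2i}\|x\|^{d-2i}$ gives (2). Otherwise, by separation and subtraction of a multiple of $\|x\|^d$, there is such a polynomial P with spherical mean zero and $P(x_j)>0$ for all j.

Every nonzero homogeneous P with spherical mean zero also has Gaussian mean zero. Hölder's inequality and the first fact give $\|P\|_1\ge\|P\|_2^3/\|P\|_4^2\ge3^{-d}\|P\|_2$. By the Cauchy–Schwarz inequality, $\|P\|_1/2\le\|P\|_2\Pr(P<0)^{1/2}$. Thus $\Pr(P<0)\ge9^{-d}/4$.

Apply the second fact to the sets $\{P<0\}$, with $V=n^d$ and $\epsilon=9^{-d}/4$. For $p\ge C_1n^d$ and $C_1$ large, the probability that (2) fails is at most $e^{-c_1p}$. We may enlarge $C_1$ so that this is less than 1/4. Part 2 follows from Theorems 2(2) and 3(2).

For part 3, let $\mathcal X_K$ be the set of designs satisfying both (L), with $\kappa=2qs+2$, and (U), with constant K. This set is closed, because the priors and the polynomial coefficients range over compact sets and the Hellinger distance and moments are continuous. The sets increase with K, and their union has probability greater than 3/4. Fix K for which $\mathcal X_K$ has probability greater than 3/4. Almost surely, for all large G, at least $3G/4$ groups have designs in $\mathcal X_K$.

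For the lower bound, use the priors of (L) in those groups, and set $(\mathbf B,\Sigma)=(0,I)$ in the others under both hypotheses. For the upper bound, sum the statistics of (U) over those groups only. Under $H_1(\delta)$, at least $G/4$ of them have $\rho\ge\delta$, and the rest contribute nonnegative means. The arguments following (L) and (U) now give the stated rate. ∎
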